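\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}

\title{The Exact Asymptotic Regret of Reinforcement Learning for the Regime-Switching Consumption-Investment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

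\begin{abstract}
This paper determines the cost of learning Merton's consumption-investment strategy in an unknown regime-switching market. The investor trades $N\ge2$ risky assets over $n$ episodes and observes only wealth and the regime. For smooth utilities with relative risk aversion between two positive constants, the local minimax regret is
\[
(1+o(1))\,(N-1)\sum_i s_i\sqrt{nL_i\kappa_{i,n}} .
\]
Here $s_i$ is the maximal Sharpe ratio in regime $i$, while $L_i$ is the expected time integral and $\kappa_{i,n}$ a low quantile of $v_x^2/|v_{xx}|$ along the optimal wealth process, $v$ being the value function. The lower bound holds for every learning algorithm. It is attained by an algorithm that explores only when $v_x^2/|v_{xx}|$ falls below a threshold. Under logarithmic utility the optimal regret is an explicit multiple of $\sqrt n$. Under power utility with risk aversion $\gamma\ne1$ and horizon $T$, it has the smaller order $\sqrt n\exp(-\frac{|1-\gamma|}{2\gamma}\max_is_i\sqrt{T\ln n})$. In contrast, Gaussian--Gibbs exploration with a nondegenerate critic incurs regret of order at least $\sqrt n$ under every temperature schedule. Standard entropy regularization therefore cannot achieve the optimal rate for power utility.
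\end{abstract}

\noindent\textbf{Keywords.} Stochastic control, Reinforcement learning, Consumption-investment, Regime-switching, Minimax regret, Entropy regularization

\smallskip
\noindent\textbf{MSC codes.} 93E35, 91G10, 93E20, 62C20

\section{Introduction}

The consumption-investment problem of \cite{merton71} is well understood when the market is known; see \cite{kls} for general utilities and \cite{sc} for regime switching. Its solution depends on expected returns, which are hard to estimate \cite{merton80}. Continuous-time reinforcement learning (RL) \cite{wzz,jz} proposes to learn the solution by repeated trading, with exploration supplied by entropy regularization. Hu, Li, Li, and Zeng \cite{hllz} develop this approach for regime-switching markets and general utilities. They obtain a Gaussian law for investment and a Gibbs law for consumption, and give actor-critic algorithms whose only market data are wealth and the regime. A version with a no-shorting constraint and a wealth-dependent temperature appears in \cite{lyyz}. These works do not address how much utility an investor must give up in order to learn, or whether entropy regularization is an efficient way to explore.

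Existing guarantees are mainly upper bounds for particular algorithms. A suitable temperature schedule gives regret of order $\sqrt n$, up to logarithmic factors, in linear-quadratic problems \cite{stz}. Sublinear regret is known for $q$-learning under structural assumptions \cite{tz} and for mean-variance selection \cite{hjz}, and \cite{ddjz} proves convergence of an actor-critic method for power utility in the Black--Scholes market. In linear bandits on spheres and ellipsoids, which have no state variable, the optimal regret has order $\sqrt n$ \cite{rt,zhc}. We are not aware of matching upper and lower bounds for the consumption-investment problem with wealth feedback.

This paper identifies the optimal regret, including its leading constant, when the market coefficients are constant within each regime. There are three contributions.

First, we prove a single formula for general utilities (Theorem~\ref{thm:main}). The function $\Lambda=v_x^2/|v_{xx}|$ acts as the price of information about expected returns. The optimal regret is governed by the geometric mean of the average price and of the lowest price at which enough information can be bought in $n$ episodes. The main difficulty is that this price depends on wealth, which the learner controls. We show that steering wealth toward cheap states gives no first-order gain.

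Second, we evaluate the formula and compare it with entropy regularization. The optimal regret has order $\sqrt n$ if and only if the terminal utility satisfies $\inf_x xU_2'(x)>0$. This condition fails for every power utility, where the order is $\sqrt n\,e^{-c\sqrt{\ln n}}$ with an explicit $c$ (Corollary~\ref{cor:power}). Gaussian--Gibbs policies of the form used in \cite{hllz,lyyz} have regret of order at least $\sqrt n$, however their means and temperatures are updated between episodes (Theorem~\ref{thm:gibbs}).

Third, we construct an algorithm that attains the optimal regret. It follows the plug-in strategy except in states where $\Lambda$ is below a threshold, and there it rotates the portfolio by a small angle.

Several ingredients have precedents. Balancing the dispersion of the actions against a Bayesian estimation bound is the method of \cite{rt,kz}, and our estimation bound is a conditional form of the van Trees inequality \cite{gl}. Phased exploration is used in \cite{rt}. Exploring when it is cheap is the idea behind opportunistic bandits \cite{wgl}, where the cost of exploration is exogenous.

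Section~\ref{sec:model} formulates the problem and states the main theorem. Section~\ref{sec:util} treats logarithmic and power utility. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:alg} analyzes the algorithm, and Section~\ref{sec:concl} concludes. Auxiliary proofs are in the appendices.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\R w$ for the line spanned by $w$. In estimates, $c$ and $C$ are positive constants that may change from line to line. They may depend on the utilities, the fixed model data and previously fixed tolerances, but not on $n$. Constants and $o(\cdot)$ terms are uniform on each of the compact parameter sets $\Theta_K$ defined below, except in Section~\ref{sec:util}, where the parameter is fixed.

\section{Model formulation}\label{sec:model}

We first record what is needed about the problem with a known market. We then define learners and their regret, and state the main result.

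\subsection{Classical consumption-investment problem}\label{sec:classical}

Let $\alpha$ be a Markov chain on $\mathcal M=\{1,\dots,D\}$ with generator $Q=(q_{ij})$ and $\alpha(0)=i_0$. Let $W$ be an independent $N$-dimensional Brownian motion. In regime $i$ the interest rate is $r_i$, the volatility matrix $\sigma_i$ is invertible, and the market price of risk is $\theta_i\in\R^N$. Put $s_i=|\theta_i|$ and $s=(s_1,\dots,s_D)$. The unknown parameter $\vt=(\theta_1,\dots,\theta_D,Q)$ belongs to $\Theta=\bigcup_{K\ge1}\Theta_K$, where
\[
\Theta_K=\{\vt:\ s_i\in[K^{-1},K]\text{ for all }i,\ \ q_{ij}\in[K^{-1},K]\text{ for all }i\ne j\}.
\]

For portfolio weights $u(t)$ and consumption rate $c(t)$, write
\[
\sigma_{\alpha(t)}^\top u(t)=a(t)w(t),\qquad a(t)\ge0,\quad |w(t)|=1,\qquad c(t)=\nu(t)X(t),\quad \nu(t)\ge0 .
\]
The wealth process satisfies $X(0)=x_0>0$ and
\begin{equation}\label{eq:wealth}
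dX=X\big[(r_\alpha-\nu)\,dt+a\,dB\big],\qquad dB=w^\top(\theta_\alpha\,dt+dW).
\end{equation}
A \emph{strategy} is any triple $(a,w,\nu)$ that is progressively measurable in a filtration in which $(W,\alpha)$ keeps its Markov dynamics. If $\int_0^t(a^2+\nu)$ diverges, wealth reaches zero and stays there. The performance functional is
\[
J=\E\Big[\int_0^Te^{-\rho t}U_1(c(t))\,dt+U_2(X(T))\Big],\qquad U_l(0):=U_l(0+).
\]
We assume throughout that each $U_l'$ is a decreasing bijection of $(0,\infty)$, and that the functions $h_l(z)=\ln (U_l')^{-1}(e^{-z})$, $l=1,2$, satisfy the following conditions:
\begin{itemize}
\item[(U1)] $h_l\in C^4(\R)$ has bounded derivatives of orders $2,3,4$, and $0<p_-\le h_l'\le p_+<\infty$;
\item[(U2)] $h_1-h_2$ is bounded.
\end{itemize}
Here $1/h_l'$ is the relative risk aversion, and (U2) says that the two marginal utilities are comparable. One may take $U_1=U_2$ equal to a logarithmic utility, a power utility, or any finite positive combination of these.

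The Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{eq:hjb}
v_t+r_ixv_x-\frac{s_i^2v_x^2}{2v_{xx}}+\sup_{c>0}\{e^{-\rho t}U_1(c)-cv_x\}+\sum_jq_{ij}v(t,x,j)=0,\qquad v(T,x,i)=U_2(x).
\end{equation}
It depends on $\vt$ only through $(s,Q)$. Define
\begin{equation}\label{eq:Lambda}
p=-\frac{v_x}{xv_{xx}},\qquad \nu^*=\frac{(U_1')^{-1}(e^{\rho t}v_x)}{x},\qquad \Lambda=\frac{v_x^2}{|v_{xx}|}=xv_xp .
\end{equation}
At zero wealth we set $v(t,0,i)=v(t,0+,i)$ and $\Lambda(t,0,i)=0$.

\begin{proposition}[Regularity and verification]\label{prop:reg}
The value function $v$ is a classical solution of \eqref{eq:hjb}, and the feedback $aw=p\,\theta_i$, $\nu=\nu^*$ is optimal. Uniformly on $\Theta_K$, we have $p\in[p_-,p_+]$, and $\nu^*$ and $v_x/U_2'$ lie between positive constants. The functions $\ln p$, $\ln\nu^*$ and $\ln\Lambda$ are uniformly Lipschitz in $(\ln x,s,Q)$ and $\frac12$-H\"older in $t$.
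\end{proposition}

Let $X^*$ be the optimal wealth process driven by the same $(W,\alpha)$ as $X$, and put $\zeta=\ln X^*$.

\begin{lemma}[Regret of one episode]\label{lem:gap}
Let $\Delta=v(0,x_0,i_0)-J$ for a given strategy.
\begin{itemize}
\item[(i)] $\Delta\ge\frac12\E\int_0^T\Lambda(t,X,\alpha)\dist^2(\theta_\alpha,\R w)\,dt$.
\item[(ii)] For each $t$ there is a random variable $\mathcal D(t)\ge0$ with $\E\mathcal D(t)\le\Delta$ and the following property. If $\Lambda(t,e^z,\alpha(t))\ge\kappa$ for all $z$ in an interval of length $d$ lying between $\zeta(t)$ and $\ln X(t)$, then $\mathcal D(t)\ge\kappa\varphi(d)$, where $\varphi(d)=(d-1+e^{-d})/p_+^2$. In particular,
\begin{equation}\label{eq:close}
\PP\big(|\ln X(t)-\zeta(t)|>\eta,\ |\zeta(t)|\le M\big)\le C_{\eta,M}\,\Delta .
\end{equation}
\item[(iii)] Let $\hat p,\hat\nu^*$ be computed from $\hat\vt\in\Theta_K$, and put $d=|\hat s-s|+|\hat Q-Q|$. If $aw=\hat p(t,X,\alpha)\xi(t)$ with $|\xi|\le K$, and $\nu=\hat\nu^*(t,X,\alpha)$, then
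\[
\Delta\le\frac12\E\int_0^T\Lambda(t,X,\alpha)\big(|\xi-\theta_\alpha|+Cd\big)^2dt,\qquad \E\int_0^T\Lambda(t,X,\alpha)\,dt\le C.
\]
\end{itemize}
\end{lemma}

Both results are proved in Appendix~\ref{app:A}. The strategy in (iii) with $\xi=\hat\theta_\alpha$ is called the \emph{plug-in strategy} for $\hat\vt$.

\subsection{Episodic learning problem}

The investor plays $n$ episodes, each starting from $(x_0,i_0)$, and observes wealth and the regime. By \eqref{eq:wealth}, observing wealth while $a>0$ amounts to observing the scalar process $B$.

\begin{definition}[Learner and regret]\label{def:learner}
Consider a space carrying a random seed, scalar Brownian motions $B_1,\dots,B_n$ and copies $\alpha_1,\dots,\alpha_n$ of $\alpha$, all independent. A \emph{learner} specifies each $(a_k,w_k,\nu_k)$ as a progressively measurable functional of the seed, the pairs $(B_l,\alpha_l)$ with $l<k$, and the past of $(B_k,\alpha_k)$. These functionals may depend on $n$ but not on $\vt$. The law $\PP_\vt$ of the experiment has density
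\begin{equation}\label{eq:lik}
\exp\Big(\sum_{k=1}^n\int_0^Tw_k^\top\theta_{\alpha_k}\,dB_k-\frac12\sum_{k=1}^n\int_0^T(w_k^\top\theta_{\alpha_k})^2dt\Big).
\end{equation}
Wealth $X_k$ is given by the first equation in \eqref{eq:wealth}. If $J_k$ is the performance of episode $k$ under $\PP_\vt$, the \emph{regret} is
\[
\Reg_n(\vt)=\sum_{k=1}^n\big(v(0,x_0,i_0)-J_k\big).
\]
\end{definition}

Adjoin independent $N$-dimensional Brownian motions $W_k'$ and set
\[
dW_k=w_k(dB_k-w_k^\top\theta_{\alpha_k}dt)+(I-w_kw_k^\top)\,dW_k'.
\]
Under $\PP_\vt$, each episode is then a strategy in the sense of Section~\ref{sec:classical}. The corresponding pairs $(X_k^*,\alpha_k)$ are independent and identically distributed. Definition~\ref{def:learner} covers model-based and model-free methods alike, including those that sample actions or read wealth on a time grid.

\begin{remark}[Interest rates and volatilities]
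We treat $r_i$ and $\sigma_i$ as known, which strengthens the lower bounds. It does not affect the upper bound. A visit to regime $i$ reveals $r_i$ if $u=0$, and reveals $u^\top\sigma_i\sigma_i^\top u$ through the quadratic variation if $u$ is constant. Finitely many constant strategies thus identify all $r_i$ and $\sigma_i\sigma_i^\top$ at an expected cost $O(1)$. Replacing $\sigma_i$ by $(\sigma_i\sigma_i^\top)^{1/2}$ changes neither $s_i$ nor the law of the prices.
\end{remark}

\begin{remark}[One asset, or observed prices]\label{rem:prices}
If all prices are observed, there is no informational reason to explore, as noted in \cite{ddjz,hjz}. The same is true if $N=1$. In both cases, empirical mean returns and transition rates from $k$ episodes, kept in a compact set, give $\E|\hat\vt-\vt|^2\le C/k$. By Lemma~\ref{lem:gap}(iii), the plug-in strategy then has regret $O(\ln n)$. From now on $N\ge2$, and the feedback is that of Definition~\ref{def:learner}.
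\end{remark}

\subsection{Optimal regret}

Lemma~\ref{lem:gap}(i) shows that turning the portfolio away from $\theta_i$ has a cost proportional to $\Lambda$. Define
\begin{equation}\label{eq:LF}
L_i=\E\int_0^T\one_{\{\alpha(t)=i\}}\Lambda(t,X^*(t),i)\,dt,\qquad
F_i(\kappa)=\E\int_0^T\one_{\{\alpha(t)=i,\ \Lambda(t,X^*(t),i)\le\kappa\}}\,dt,
\end{equation}
and, for real $n\ge2$,
\begin{equation}\label{eq:Rstar}
\kappa_{i,n}=\inf\{\kappa>0:\ n\kappa F_i(\kappa)^2\ge1\},\qquad
R_n^*(\vt)=(N-1)\sum_{i=1}^Ds_i\sqrt{nL_i\kappa_{i,n}} .
\end{equation}
A learner who buys information at price $\kappa$ wants an amount of order $\sqrt{n/\kappa}$, while the time available at that price is $nF_i(\kappa)$. The quantile $\kappa_{i,n}$ is the price at which the two are equal.

For $\vt^\circ\in\Theta$, let $V_n(\vt^\circ)$ be the set of parameters with $Q=Q^\circ$ for which each coordinate of each $\theta_i$ is within $n^{-1/8}$ of its value at $\vt^\circ$.

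\begin{theorem}[Optimal regret]\label{thm:main}
Let $N\ge2$ and assume (U1)--(U2).
\begin{itemize}
\item[(i)] For every $\vt^\circ\in\Theta$ and every sequence of learners,
\[
\liminf_{n\to\infty}\ \sup_{\vt\in V_n(\vt^\circ)}\frac{\Reg_n(\vt)}{R_n^*(\vt)}\ge1 .
\]
\item[(ii)] There is a sequence of learners such that, for every $K$,
\[
\limsup_{n\to\infty}\ \sup_{\vt\in\Theta_K}\frac{\Reg_n(\vt)}{R_n^*(\vt)}\le1 .
\]
\end{itemize}
\end{theorem}

Part (i) is proved in Section~\ref{sec:lower} and part (ii) in Section~\ref{sec:alg}. Both rely on the fact that the time available for exploration changes abruptly at the price $\kappa_{i,n}$.

\begin{proposition}[Sharpness of the threshold]\label{prop:quant}
The following hold uniformly on $\Theta_K$.
\begin{itemize}
\item[(i)] $e^{-C\sqrt{\ln n}}\le\kappa_{i,n}\le C$ and $c\le L_i\le C$.
\item[(ii)] For each $\eps>0$, as $n\to\infty$,
\[
\sqrt{n\kappa_{i,n}}\,F_i(e^{-\eps}\kappa_{i,n})\to0,\qquad \sqrt{n\kappa_{i,n}}\,F_i(e^{\eps}\kappa_{i,n})\to\infty .
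\]
\item[(iii)] For each $b>0$, we have $\kappa_{i,bn}(\vt')/\kappa_{i,n}(\vt)\to1$ and $L_i(\vt')/L_i(\vt)\to1$, uniformly over $|\vt'-\vt|\le n^{-1/9}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:B}. The function $F_i$ describes the optimal wealth process, but a learner may deliberately move wealth elsewhere. The next lemma shows that cheap time obtained in this way costs an arbitrarily large multiple of $\kappa$ per unit.

\begin{lemma}[No gain from steering]\label{lem:steer}
For all $\eps,\eta>0$ there is a constant $C_{\eps,\eta}$ such that, for every strategy and every $\kappa>0$,
\[
\E\int_0^T\one_{\{\alpha(t)=i,\ \Lambda(t,X(t),i)\le\kappa\}}\,dt\le\frac{\eta\Delta}{\kappa}+C_{\eps,\eta}F_i(e^\eps\kappa).
\]
\end{lemma}

The proof is in Appendix~\ref{app:C}.

\section{Analysis under logarithmic and power utility}\label{sec:util}

We now fix $\vt$ and evaluate $R_n^*$. The first step is to decide when the square-root rate is optimal.

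\begin{corollary}[Square-root regime]\label{cor:log}
We have
\[
\lim_{n\to\infty}\frac{R_n^*}{\sqrt n}=(N-1)\sum_is_i\Big(L_i\inf_{t\in[0,T],\,x>0}\Lambda(t,x,i)\Big)^{1/2},
\]
and the limit is positive if and only if $\inf_{x>0}xU_2'(x)>0$. For $U_1=U_2=\ln$,
\[
R_n^*\sim(N-1)\sum_is_i\sqrt{nL_i},\qquad L_i=\int_0^T\Big(1+\int_t^Te^{-\rho t'}dt'\Big)\PP(\alpha(t)=i)\,dt .
\]
\end{corollary}

\begin{proof}
The function $F_i$ vanishes below $\inf\Lambda(\cdot,\cdot,i)$. It is positive above this infimum, by continuity of $\Lambda$ and \eqref{eq:reach}. Hence $\kappa_{i,n}$ converges to the infimum. By Proposition~\ref{prop:reg}, $\Lambda$ is comparable to $xU_2'(x)$. Under logarithmic utility, $p=1$ and $\Lambda=xv_x=1+\int_t^Te^{-\rho t'}dt'$.
\end{proof}

A logarithmic investor should therefore explore just before the horizon. Under power utility $\Lambda$ has infimum zero, and the rate itself changes.

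\begin{corollary}[Power utility]\label{cor:power}
Let $U_1(x)=U_2(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, $\gamma\ne1$. Put $\bar s=\max_is_i$ and $\beta=|1-\gamma|\bar s\sqrt T/\gamma$. Then $R_n^*$ has the exact order $\sqrt n\,e^{-\frac\beta2\sqrt{\ln n}}$. If $\bar s$ is attained in a single regime $i^*$, then
\[
R_n^*\sim(N-1)\Big(\sum_is_i\sqrt{L_i\bar\Lambda}\Big)\sqrt n\,\exp\Big(-\frac{|1-\gamma|\bar s}{2\gamma}\sqrt{T\ln n}\Big),
\]
where
\[
\bar\Lambda=\frac{x_0^{1-\gamma}}\gamma\exp\Big((1-\gamma)\int_0^T\Big(r_{i^*}+\frac{\bar s^2}{2\gamma}-\nu^*(t,i^*)\Big)dt\Big).
\]
\end{corollary}

\begin{proof}
By scaling, $v=f_i(t)x^{1-\gamma}/(1-\gamma)$ with $f_i\in C^1$, $f_i>0$ and $f_i(T)=1$. Thus $p=1/\gamma$, the ratio $\nu^*$ does not depend on $x$, and $\Lambda=f_i(t)x^{1-\gamma}/\gamma$. Given the path of $\alpha$, the variable $\ln\Lambda(t,X^*(t),\alpha(t))$ is Gaussian. Its mean $m_t$ is bounded, and its variance is $\Sigma_t^2=(1-\gamma)^2\gamma^{-2}\int_0^ts_\alpha^2\le\beta^2$.

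Suppose that $i^*$ is unique. Let $\bar m$ be the value of the expression for $m_T$ on the constant path $i^*$. Direct computation gives $e^{\bar m+\beta^2/2}=\bar\Lambda$. Let $\delta_t$ be $T-t$ plus the time spent outside $i^*$ before $t$. Then
\[
|m_t-\bar m|\le C\delta_t,\qquad c\delta_t\le\beta^2-\Sigma_t^2\le C\delta_t .
\]
Put $y=\bar m-\ln\kappa$. The conditional probability of $\{\Lambda\le\kappa\}$ is the standard Gaussian upper tail at $(y+m_t-\bar m)/\Sigma_t$. For large $y$, this point is at least $y/\beta$. It equals $y/\beta+O(1/y)$ on the set $\{\delta_t\le3y^{-2},\ \alpha(t)=i\}$. This set has $dt\otimes\PP$-measure at least $cy^{-6}$: it suffices that $t\ge T-y^{-2}$ and that the chain makes at most two prescribed jumps, each in a window of length $y^{-2}$. Therefore
\begin{equation}\label{eq:tail}
\ln F_i(\kappa)=-\frac{y^2}{2\beta^2}+O(\ln y).
\end{equation}
Since $F_i$ is continuous, $n\kappa_{i,n}F_i(\kappa_{i,n})^2=1$. This reads $y^2/\beta^2+y=\ln n+O(\ln y)$, so $y=\beta\sqrt{\ln n}-\beta^2/2+o(1)$. Hence $\kappa_{i,n}\sim\bar\Lambda e^{-\beta\sqrt{\ln n}}$.

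If the maximizer is not unique, choose any one. The lower estimate in \eqref{eq:tail} is unchanged, and the upper estimate holds with error $O(y)$. This gives $y=\beta\sqrt{\ln n}+O(1)$.
\end{proof}

An investor with $\gamma>1$ should thus explore only after exceptional gains, and one with $\gamma<1$ only after exceptional losses.

\section{Regret lower bounds}\label{sec:lower}

Fix $\vt^\circ\in\Theta$, and mark quantities computed at $\vt^\circ$ by a circle. We put a prior on $V_n(\vt^\circ)$ under which the coordinates of $\theta-\theta^\circ$ are independent, with density proportional to $\cos^2(\pi n^{1/8}y/2)$ on $|y|\le n^{-1/8}$. In this section $\bar\PP$ and $\bar\E$ include integration over the prior, and $\bar R$ is the prior mean of $\Reg_n$. We abbreviate
\[
\int_if:=\sum_{k=1}^n\int_0^T\one_{\{\alpha_k(t)=i\}}f_k(t)\,dt .
\]

\subsection{An information inequality}

\begin{lemma}\label{lem:info}
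Fix $i$. Let $\chi_k(t)\ge0$ be uniformly bounded functions of the observations, and suppose that $\bar\PP(\int_i\chi\ge\ell n)\to1$ for some $\ell>0$. Let $\kappa=\kappa(n)>0$ be bounded, and put
\[
G=\bar\E\int_i\chi\dist^2(\theta_i,\R w),\qquad S=\bar\E\int_i\one_{\{\chi<\kappa\}} .
\]
Then
\[
G\ge(2-o(1))(N-1)s_i^\circ\sqrt{n\ell\kappa}-C\kappa(S+n^{1/4}).
\]
\end{lemma}

\begin{proof}
We may assume $G=O(\sqrt n)$. Define the observable matrices $\mathsf J=\int_iww^\top$ and $\mathsf A=\int_i\chi ww^\top$. Let $\mathsf a_1\ge\mathsf a_2$ be the two largest eigenvalues of $\mathsf A$. Let $\mathsf P$ be the projection onto the orthogonal complement of a measurably chosen top eigenvector. Since $\theta_i^\top\mathsf A\theta_i\le\mathsf a_1|\theta_i|^2-(\mathsf a_1-\mathsf a_2)|\mathsf P\theta_i|^2$,
\begin{equation}\label{eq:split}
\int_i\chi\dist^2(\theta_i,\R w)=|\theta_i|^2\tr\mathsf A-\theta_i^\top\mathsf A\theta_i\ge|\theta_i|^2\tr(\mathsf{PA})+(\mathsf a_1-\mathsf a_2)|\mathsf P\theta_i|^2 .
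\end{equation}
In particular $\bar\E\tr(\mathsf{PA})=O(\sqrt n)$. As $\mathsf a_1-\mathsf a_2\ge\tr\mathsf A-2\tr(\mathsf{PA})$, the observable event $E=\{\mathsf a_1-\mathsf a_2\ge\ell n-2n^{3/4}\}$ has probability tending to one. Put $\mathcal I=\bar\E\tr(\mathsf{PJ})$. Since $|\mathsf Pw|\le1$,
\begin{equation}\label{eq:price}
\bar\E\tr(\mathsf{PA})=\bar\E\int_i\chi|\mathsf Pw|^2\ge\kappa(\mathcal I-S).
\end{equation}

By \eqref{eq:lik}, the posterior density of $\theta_i$ has the form $e^{-\Phi}$ with $\nabla^2\Phi=\mathsf J+\nabla^2\Phi_0$, where $e^{-\Phi_0}$ is the prior density. We have $\nabla^2\Phi_0\ge0$ and $\bar\E\tr\nabla^2\Phi_0=N\pi^2n^{1/4}$. The posterior density and its gradient vanish on the boundary of its support. Integration by parts therefore gives
\[
\bar\E\big[(\mathsf P\theta_i)^\top\nabla\Phi\mid\text{data}\big]=N-1,\qquad
\bar\E\big[|\mathsf P\nabla\Phi|^2\mid\text{data}\big]=\bar\E\big[\tr(\mathsf P\nabla^2\Phi)\mid\text{data}\big].
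\]
Multiply the first identity by $\one_E$ and apply the Cauchy--Schwarz inequality. With $\mathcal I'=\mathcal I+N\pi^2n^{1/4}$, we obtain
\begin{equation}\label{eq:vantrees}
(N-1)^2\,\bar\PP(E)^2\le\mathcal I'\ \bar\E\big[\one_E|\mathsf P\theta_i|^2\big].
\end{equation}
Combining \eqref{eq:split}--\eqref{eq:vantrees} yields
\[
G\ge(1-o(1))\Big[(s_i^\circ)^2\kappa\,\mathcal I'+\frac{(N-1)^2\ell n}{\mathcal I'}\Big]-C\kappa(S+n^{1/4}).
\]
The arithmetic-geometric mean inequality completes the proof.
\end{proof}

\subsection{Arbitrary learners}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Proposition~\ref{prop:quant}(iii), it suffices to show $\bar R\ge(1-o(1))R_n^*(\vt^\circ)$. We may assume $\bar R\le2R_n^*(\vt^\circ)=O(\sqrt n)$. Fix $\eps\in(0,1)$ and $i$, and put
\[
\chi_k(t)=\min\{\Lambda^\circ(t,X_k(t),i),M\},\qquad \ell=(1-\eps)L_i^\circ,\qquad\kappa=e^{-4\eps}\kappa_{i,n}^\circ ,
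\]
where $M>\sup_n\kappa^\circ_{i,n}$ is a large constant.

We check the hypothesis of Lemma~\ref{lem:info}. Define $\chi^*$ as $\chi$, with $X_k^*$ in place of $X_k$. Given $\vt$, the sum $\int_i\chi^*$ has bounded independent terms. For large $M$ and $n$, their common mean exceeds $(1-\eps/2)L_i^\circ$. The function $\min\{\Lambda^\circ,M\}$ is bounded and Lipschitz in $\ln x$. Thus \eqref{eq:close} gives, for each $\eta>0$,
\[
\bar\E\int_i|\chi-\chi^*|\le Cn\Big(\eta+\sup_{t,\vt}\PP_\vt(|\zeta(t)|>1/\eta)\Big)+C_\eta\bar R .
\]
The left side is therefore $o(n)$. Chebyshev's inequality now gives $\bar\PP(\int_i\chi\ge\ell n)\to1$.

On $V_n(\vt^\circ)$ we have $\Lambda/\Lambda^\circ\to1$ and $\kappa_{i,n}/\kappa_{i,n}^\circ\to1$ uniformly. For large $n$, the inequality $\chi<\kappa$ thus implies $\Lambda\le e^{-2\eps}\kappa_{i,n}$. Apply Lemma~\ref{lem:steer} to each episode, and then Proposition~\ref{prop:quant}(ii). For each $\eta>0$,
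\[
\kappa S\le C\eta\bar R+C_{\eps,\eta}\,n\kappa\sup_{V_n(\vt^\circ)}F_i(e^{-\eps}\kappa_{i,n})=C\eta\bar R+o\Big(\sqrt{n\kappa_{i,n}^\circ}\Big),
\]
with $C$ independent of $\eta$. Hence $\kappa S=o(R_n^*(\vt^\circ))$. Since $\kappa$ is bounded, $\kappa n^{1/4}=o(R_n^*(\vt^\circ))$ as well.

Let $G_i$ be the quantity in Lemma~\ref{lem:info} for regime $i$. By Lemma~\ref{lem:gap}(i),
\[
2\bar R\ge(1-o(1))\sum_iG_i\ge\big(2e^{-2\eps}\sqrt{1-\eps}-o(1)\big)R_n^*(\vt^\circ).
\]
Letting $\eps\downarrow0$ proves the claim.
\end{proof}

\subsection{Entropy-regularized learners}

Entropy regularization produces a policy whose density is proportional to the exponential of the estimated Hamiltonian divided by the temperature. The next definition keeps this form and places no restriction on how its ingredients are learned.

\begin{definition}[Entropy-regularized learner]\label{def:gibbs}
Fix $K_0\ge1$. Before each episode, an \emph{entropy-regularized learner} uses its past data to choose:
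\begin{itemize}
\item[(i)] vectors $\mu_i\in\R^N$ with $K_0^{-1}\le|\mu_i|\le K_0$;
\item[(ii)] a critic $\hat v$ with $K_0^{-1}\le\hat p\le K_0$, $\hat v_x\ge U_2'/K_0$ and $\hat v_x(t,1,i)\le K_0$, where $\hat p$ and $\hat\Lambda$ are defined from $\hat v$ by \eqref{eq:Lambda};
\item[(iii)] a temperature $\lambda\varpi(t,x,i)$, where $\lambda\ge0$ is arbitrary and $|\ln\varpi|\le K_0(1+|\ln x|)$;
\item[(iv)] a time grid.
\end{itemize}
On each grid interval it draws a fresh standard Gaussian vector $Z$ and a fresh uniform variable $\mathsf U$. It invests according to
\begin{equation}\label{eq:gauss}
aw=\hat p\,\big(\mu_\alpha+(\lambda\varpi/\hat\Lambda)^{1/2}Z\big),
\end{equation}
and consumes the $\mathsf U$-quantile of the density proportional to $\exp\big((e^{-\rho t}U_1(c)-c\hat v_x)/(\lambda\varpi)\big)$. All coefficients are evaluated at the current state. If $\lambda=0$, it consumes the maximizer of $e^{-\rho t}U_1(c)-c\hat v_x$.
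\end{definition}

With $\varpi=1$, this is the Gaussian--Gibbs policy of \cite{hllz}, with $(\mu,\hat v)$ in place of $(\theta,v)$. A profile $\varpi$ comparable to $x^{1-\gamma}$ gives the policies of \cite{lyyz}.

\begin{theorem}[Cost of entropy regularization]\label{thm:gibbs}
For every $\vt^\circ\in\Theta$ and $K_0$ there is $c>0$ such that, for large $n$, every entropy-regularized learner satisfies
\[
\sup_{\vt\in V_n(\vt^\circ)}\Reg_n(\vt)\ge c\sqrt n .
\]
If $\inf_xxU_2'(x)=0$, this exceeds the optimal regret by a factor that tends to infinity. Under power utility the factor is at least of order $e^{\frac\beta2\sqrt{\ln n}}$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:D} shows that each episode of such a learner satisfies, conditionally on the past,
\begin{equation}\label{eq:gibbs}
\E\int_0^T\dist^2(\theta_\alpha,\R w)\,dt\le C\Delta .
\end{equation}
Apply Lemma~\ref{lem:info} with $\chi=\kappa=1$ and $\ell=\frac12\int_0^T\PP(\alpha(t)=i)\,dt$. Then $S=0$, so $C\bar R\ge G\ge c\sqrt n$. The remaining statements follow from Corollaries~\ref{cor:log} and~\ref{cor:power}.
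\end{proof}

\section{Threshold exploration algorithm}\label{sec:alg}

\subsection{Algorithm design}

Define the target amount of information
\[
I_i(m)=\frac1{s_i}\sqrt{\frac{mL_i}{\kappa_{i,m}}} .
\]
Proposition~\ref{prop:quant}(i) gives $c\sqrt m\le I_i(m)\le m^{1/2+o(1)}$. Moreover,
\begin{equation}\label{eq:balance}
R_m^*=(N-1)\sum_is_i^2\kappa_{i,m}I_i(m)=(N-1)\sum_i\frac{mL_i}{I_i(m)} .
\end{equation}
The algorithm pays half of the first expression for exploration, and half of the second for the estimation error that remains.

Fix $K$ and $\eps\in(0,\frac14]$. Let $j_n$ be the largest integer with $n\eps^{2j_n}\ge n^{1/3}$, and put $m_j=n\eps^{2(j_n-j)}$ for $0\le j\le j_n$. The \emph{average return} over a set of times is the increment of $B$ over that set divided by its length. After each stage, $\hat Q$ is formed from the empirical transition rates of that stage. An estimate $\hat\vt$ that is undefined or lies outside $\Theta_{2K}$ is replaced by a fixed point of $\Theta_{2K}$. Hats denote quantities computed at the current estimate.

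\begin{algo}[Threshold exploration]\label{alg}\leavevmode
\begin{enumerate}
\item \textbf{Stage $0$.} Play $\lceil m_0\rceil$ episodes with $a=\nu=1$, letting $w$ cycle through the coordinate vectors. Estimate each coordinate of $\theta_i$ by the corresponding average return in regime $i$.
\item \textbf{Stages $j=1,\dots,j_n$.} Put $m=m_j$. For each $i$, complete $e_{i,0}=\hat\theta_i/\hat s_i$ to an orthonormal basis $e_{i,0},\dots,e_{i,N-1}$. Play $\lceil m_{j-1}\rceil$ episodes, labeled cyclically by $(i,l)\in\mathcal M\times\{0,\dots,N-1\}$. Use the plug-in strategy, except for at most one \emph{probe} in each episode with $l\ge1$.
\begin{enumerate}
\item Start the probe at the first time when $\alpha=i$ and $\hat\Lambda(t,X,i)\le e^{2\eps}\hat\kappa_{i,m}$.
\item During the probe, replace $\xi=\hat\theta_i$ by $\xi=\hat s_i(e_{i,0}\cos\eps+e_{i,l}\sin\eps)$.
\item Stop the probe when the regime changes, when $\hat\Lambda$ reaches $e^{3\eps}\hat\kappa_{i,m}$, or at time $T$.
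\item Stop all probing with label $(i,l)$ once its total duration in this stage reaches the budget $\hat I_i(m)/\sin^2\eps$.
\end{enumerate}
Let $y_{i,0}$ be the average return in regime $i$ over the episodes labeled $(i,0)$. For $l\ge1$, let $y_{i,l}$ be the average return over the probes labeled $(i,l)$. Update
\[
\hat\theta_i\leftarrow y_{i,0}\,e_{i,0}+\sum_{l=1}^{N-1}\frac{y_{i,l}-y_{i,0}\cos\eps}{\sin\eps}\,e_{i,l}.
\]
\item \textbf{Final stage.} Use the plug-in strategy in all remaining episodes.
\end{enumerate}
\end{algo}

For large $n$, stages $0,\dots,j_n$ use at most $2\eps^2n$ episodes. A probe changes $w$ but not $a=\hat p\,\hat s_\alpha$. Thus $\ln X$ solves a Lipschitz equation driven by $(B,\alpha)$, and the algorithm is a learner. Since $a>0$, it can recover $B$ from wealth.

\subsection{Regret analysis}

\begin{lemma}[Accuracy of the estimates]\label{lem:est}
Let $\vt\in\Theta_K$ and let $n$ be large. For $0\le j\le j_n$ there is an event $E_j$, determined by stages $0,\dots,j$, with $\PP_\vt(E_j^c)\le(j+1)n^{-2}$ and the following properties. On $E_j$, the estimate after stage $j$ satisfies
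\begin{equation}\label{eq:inv1}
|\hat\vt-\vt|\le m_j^{-1/5},\qquad |\hat s-s|+|\hat Q-Q|\le Cm_j^{-2/5}.
\end{equation}
Moreover, uniformly in $j$,
\begin{equation}\label{eq:inv2}
\E_\vt\big[\one_{E_j}|\hat\theta_i-\theta_i|^2\big]\le(1+o(1))\frac{N-1}{I_i(m_j)} .
\end{equation}
\end{lemma}

\begin{proof}
Call an event negligible if its probability decays faster than every power of $n$. Recall that $m_j\ge n^{1/3}$. The estimates of stage $0$, the entries of $\hat Q$ and the $y_{i,0}$ are ratios of sums of at least $cm_j$ conditionally independent, identically distributed terms. These terms have bounded moments of all orders, and those in the denominators have mean at least $c$. Outside a negligible event, all these estimates are therefore within $m_j^{-2/5}$ of their targets. Since $m^{-4/5}=o(1/I_i(m))$, this settles $j=0$.

Let $j\ge1$ and $m=m_j$, and condition on the earlier stages, on the event $E_{j-1}$. Proposition~\ref{prop:quant}(iii) gives $\hat\kappa_{i,m}/\kappa_{i,m}\to1$ and $\hat I_i(m)/I_i(m)\to1$.

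\emph{The budgets are reached.} Consider an episode labeled $(i,l)$ with $l\ge1$, and ignore the budget. Let $\hat\tau$ be the starting time of the probe. Let $\tau^*$ be the first time at which $\alpha=i$ and $\Lambda(t,X^*,i)\le e^\eps\kappa_{i,m}$. Then $\E(T-\tau^*)^+\ge F_i(e^\eps\kappa_{i,m})$. Before $\hat\tau$ the learner follows the plug-in strategy. By the stability estimate \eqref{eq:stab}, $\hat\tau\le\tau^*$ outside a negligible event.

The process $\ln X$ has bounded coefficients, and $\ln\hat\Lambda$ is uniformly continuous in $(t,\ln x)$. Hence there is $\delta>0$, depending on $K$ and $\eps$, such that the probe lasts at least $\min\{\delta,T-\hat\tau\}$ with conditional probability at least $\frac12$. Its expected duration is thus at least $c\,(F_i(e^\eps\kappa_{i,m})-n^{-2})$.

There are at least $cm$ episodes with this label. By Proposition~\ref{prop:quant}(ii), the ratio of their expected total probe duration to the budget tends to infinity. The durations are independent and bounded by $T$. By the Chernoff bound, the budget is reached except with probability at most $e^{-c\sqrt m}$.

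\emph{The errors.} Let $\mathsf M_{i,l}$ be the integral of $w^\top dW$ over the probes labeled $(i,l)$. Its quadratic variation is at most the budget. When the budget is reached, the error of the new estimate along $e_{i,l}$ is
\[
\frac{\mathsf M_{i,l}\sin\eps}{\hat I_i(m)}-(y_{i,0}-\theta_i^\top e_{i,0})\cot\eps .
\]
The first term has second moment at most $1/\hat I_i(m)$, and is sub-Gaussian with this variance parameter. It is therefore at most $m^{-2/9}$ in absolute value outside a negligible event. The second term and the error along $e_{i,0}$ are $O(m^{-2/5})$. Let $E_j$ be $E_{j-1}$ with the negligible events above removed. We obtain \eqref{eq:inv2} and the first bound in \eqref{eq:inv1}.

On $E_j$, both $\theta_i$ and its new estimate have components $O(m^{-1/5})$ orthogonal to $e_{i,0}$. Their components along $e_{i,0}$ are at least $c$ and differ by at most $m^{-2/5}$. Their norms therefore differ by $O(m^{-2/5})$, which gives the second bound in \eqref{eq:inv1}.
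\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\vt\in\Theta_K$. Below, $C_K$ does not depend on $\eps$, and $n$ is large in terms of $K$ and $\eps$. Each episode has conditional regret at most $C_K$. Stage $0$ and the events $E_j^c$ therefore contribute $O(n^{1/3})=o(R_n^*)$. We bound the other contributions by Lemmas~\ref{lem:gap}(iii) and~\ref{lem:est}. By \eqref{eq:inv1}, the quantity $d$ after stage $j$ satisfies $d^2=o(1/I_i(m_j))$ on $E_j$.

\emph{Probes in stage $j$.} During a probe in regime $i$, we have $\Lambda\le e^{4\eps}\kappa_{i,m_j}$ and $|\xi-\theta_i|+Cd\le(1+o(1))s_i\eps$. By the budgets and \eqref{eq:balance}, the probes cost at most
\[
(1+o(1))\frac{e^{4\eps}\eps^2}{2\sin^2\eps}(N-1)\sum_is_i^2\kappa_{i,m_j}I_i(m_j)\le\Big(\frac12+C_K\eps\Big)R_{m_j}^* .
\]

\emph{Other times in stage $j$.} By \eqref{eq:inv2} and \eqref{eq:balance}, these cost at most $C_Km_{j-1}\sum_i1/I_i(m_{j-1})\le C_KR_{m_{j-1}}^*$.

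\emph{Final stage.} On $E_{j_n}$, estimate \eqref{eq:stab} shows that the conditional mean of $\int_0^T\one_{\{\alpha=i\}}\Lambda(t,X,i)\,dt$ is $(1+o(1))L_i$. Since $m_{j_n}=n$, this stage costs at most
\[
(1+o(1))\frac n2\sum_iL_i\frac{N-1}{I_i(n)}=\Big(\frac12+o(1)\Big)R_n^* .
\]

Proposition~\ref{prop:quant}(iii) gives $R_{m_{j-1}}^*\le2\eps R_{m_j}^*$, so $\sum_{j<j_n}R_{m_j}^*\le4\eps R_n^*$. Adding the contributions, we obtain $\Reg_n\le(1+C_K\eps)R_n^*$ on $\Theta_K$ for all large $n$.

For each integer $K$, choose $\eps_K\le\frac14$ with $C_K\eps_K\le1/K$. Let $n_K$ be a strictly increasing sequence such that the last bound holds for $n\ge n_K$. Run Algorithm~\ref{alg} with $(K,\eps_K)$ when $n_K\le n<n_{K+1}$. Since the sets $\Theta_K$ increase, this proves the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the leading-order regret of learning to consume and invest from wealth feedback in a regime-switching market. The answer is expressed through the classical value function alone. It also clarifies the role of exploration. With one risky asset or with observed prices, none is needed for logarithmic regret. With several assets and wealth feedback, the optimal regret is attained by confining exploration to the states where $v_x^2/|v_{xx}|$ is smallest. Under power utility these states become rarer as $n$ grows, and no temperature that is constant or a fixed power of wealth reproduces this behavior.

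The results are asymptotic, and the convergence in Corollary~\ref{cor:power} may be slow. The optimal algorithm knows $n$, observes wealth continuously and solves the HJB equation for an estimated model. It remains open whether a model-free actor-critic method with a threshold temperature attains the same constant. Hidden regimes and time-dependent coefficients are also not covered.

\appendix

\section{Proofs of Proposition~\ref{prop:reg} and Lemma~\ref{lem:gap}}\label{app:A}

We use the classical passage to the inverse marginal value function \cite{kls}. Bounds on relative risk aversion are known to pass to the value function in general terminal-wealth problems \cite{ks}. We give a direct argument because we also need the dependence on the parameters.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
\textbf{The transformed equation.} Define $g_i(t,z)$ by $v_x(t,e^{g_i(t,z)},i)=e^{-z}$. Let primes and inverses refer to the variable $z$. Differentiating \eqref{eq:hjb} in $x$ and changing variables gives
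\begin{equation}\label{eq:dual}
\partial_tg_i+\frac{s_i^2}2\big(g_i''+(g_i')^2\big)+\Big[r_i-\frac{s_i^2}2+\sum_{j\ne i}q_{ij}(\Gamma_{ij}-1)\Big]g_i'-r_i+e^{h_1(z-\rho t)-g_i}=0,
\end{equation}
with $g_i(T,\cdot)=h_2$ and $\Gamma_{ij}=\exp(z-g_j^{-1}\circ g_i)$. Conversely, a classical solution with $g_i'\ge c$ defines a function $v_x$. Integrate it from $x=1$, and choose $v(t,1,i)$ to solve the linear ordinary differential system given by \eqref{eq:hjb} at $x=1$. The result is a classical solution of \eqref{eq:hjb}.

\textbf{Local existence.} Let $E^k$ be the space of $\R^D$-valued functions whose derivatives of orders $0,\dots,k$ are bounded and uniformly continuous. With $f=g-h_2$, equation \eqref{eq:dual} reads
\[
-\partial_tf_i=\tfrac12s_i^2f_i''+\mathcal N_i(t,f),\qquad f(T)=0 .
\]
Put $\tilde g_{ij}=g_j'\circ g_j^{-1}\circ g_i$, so that $\Gamma_{ij}'=\Gamma_{ij}(1-g_i'/\tilde g_{ij})$. Consider a bounded subset of $E^2$ on which $g'$ is bounded below by a positive constant. On such a set, $\mathcal N$ is Lipschitz from $[0,T]\times E^2$ to $E^1$. It is also Lipschitz from the $E^1$ norm to the $E^0$ norm, jointly with $(s,Q)$.

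The heat semigroup maps $E^k$ to $E^{k+1}$ with norm $O(t^{-1/2})$. The contraction argument for semilinear parabolic equations \cite[Chapter~7]{lunardi} therefore gives a local solution. It is continuous in $E^2$ and, for $t<T$, continuous in $E^3$ and continuously differentiable in $E^1$. It can be continued as long as $\|f\|_{E^2}$ and $1/\inf g'$ stay bounded.

\textbf{A priori bounds.} Differentiating \eqref{eq:dual} gives
\[
-\partial_tg_i'=\frac{s_i^2}2g_i'''+b_ig_i''+\sum_{j\ne i}q_{ij}\Gamma_{ij}\frac{g_i'}{\tilde g_{ij}}(\tilde g_{ij}-g_i')+e^{h_1(z-\rho t)-g_i}\big(h_1'(z-\rho t)-g_i'\big),
\]
where $b_i$ and the other coefficients are bounded on compact subintervals of the existence interval. Both differences carry nonnegative weights, and $\tilde g_{ij}$ is a value of $g_j'(t,\cdot)$. The maximum principle yields $p_-\le g_i'\le p_+$.

Next, $\Gamma_{ij}-1=\omega_{ij}(f_j-f_i)$ with $\omega_{ij}\ge0$, bounded on compact subintervals. Hence
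\[
-\partial_tf_i=\tfrac12s_i^2f_i''+\sum_{j\ne i}q_{ij}g_i'\omega_{ij}(f_j-f_i)+e^{h_1(z-\rho t)-h_2(z)-f_i}+O(1),
\]
where the last term is uniformly bounded. The maximum principle gives first $f\ge-C$ and then, by (U2), $f\le C$. Thus $\Gamma_{ij}$ is bounded, and $\|\mathcal N(t,f)\|_{E^1}\le C(1+\|f\|_{E^2})$. Duhamel's formula and the singular Gronwall inequality give $\|f\|_{E^2}\le C$. The solution therefore exists on $[0,T]$.

\textbf{Continuity estimates.} Subtract the equations for two parameters. The change in the diffusion coefficients produces a source of size at most $C|\hat s-s|$ in $E^0$. Duhamel's formula in $E^1$ gives $\|\hat f-f\|_{E^1}\le C(|\hat s-s|+|\hat Q-Q|)$. Since $\partial_tf$ and $f''$ are bounded, $f'$ is $\frac12$-H\"older in $t$ by interpolation. At $z=g_i^{-1}(t,\ln x)$ we have
\[
p=g_i',\qquad \ln v_x=-z,\qquad \ln\nu^*=h_1(z-\rho t)-g_i .
\]
All the stated bounds follow.

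\textbf{Verification.} The equation for $\zeta=\ln X^*$ has bounded Lipschitz coefficients. So $X^*$ has moments of all real orders, and It\^o's formula shows that its performance is $v(0,x_0,i_0)$. Let $Y=v_x(t,X^*,\alpha)$. By the differentiated HJB equation, $dY=-r_\alpha Y\,dt-Y\theta_\alpha^\top dW$ plus the increment of a purely discontinuous martingale. For any strategy, $YX+\int Yc\,dt$ is then a nonnegative local martingale. For $(X^*,c^*)$ it is a martingale. Consequently,
\begin{equation}\label{eq:budget}
\E\Big[Y(t)\big(X(t)-X^*(t)\big)+\int_0^tY(c-c^*)\,dt'\Big]\le0,\qquad 0\le t\le T .
\end{equation}
By concavity, $e^{-\rho t}(U_1(c)-U_1(c^*))\le Y(c-c^*)$, and likewise for $U_2$ at time $T$. These inequalities show that $J$ is well defined in $[-\infty,\infty)$ and that $J\le v(0,x_0,i_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
In (i) and (ii) we may assume $\Delta<\infty$. The verification argument, restarted at a stopping time $\tau\le T$, gives
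\begin{equation}\label{eq:dpp}
J\le\E\Big[\int_0^\tau e^{-\rho t}U_1(c)\,dt+v(\tau,X(\tau),\alpha(\tau))\Big].
\end{equation}
While $X>0$, equation \eqref{eq:hjb} shows that the process inside the expectation has drift $-\mathcal L$, where
\[
\mathcal L=\frac\Lambda2\Big|\frac{aw}p-\theta_\alpha\Big|^2+\Big[e^{-\rho t}\big(U_1(\nu^*X)-U_1(\nu X)\big)-Xv_x(\nu^*-\nu)\Big].
\]
The bracket is nonnegative. Localize in \eqref{eq:dpp} and use monotone convergence. This shows that $\Delta$ dominates the expected integral of $\mathcal L$ up to ruin, and proves (i).

In (iii), $\ln X$ has bounded coefficients and $\nu$ lies between positive constants. Thus $\Delta=\E\int_0^T\mathcal L\,dt$, and $\Lambda(t,X,\alpha)$ has bounded mean. Proposition~\ref{prop:reg} gives $|\hat p/p-1|+|\ln(\hat\nu^*/\nu^*)|\le Cd$. By Taylor's formula and (U1), the bracket is at most $C\Lambda d^2$. This proves (iii).

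For (ii), take $\tau=t$ in \eqref{eq:dpp}, which is an equality for the optimal strategy. Concavity of $U_1$ and \eqref{eq:budget} give $\Delta\ge\E\mathcal D(t)$, where
\[
\mathcal D(t)=v(t,X^*,\alpha)-v(t,X,\alpha)+Y(X-X^*)=\int_{X^*}^X(X-y)\,|v_{xx}(t,y,\alpha)|\,dy .
\]
We have $|v_{xx}|=\Lambda/(p^2y^2)$. With $y=e^z$, we see that $\mathcal D(t)$ is the integral of $|Xe^{-z}-1|\Lambda/p^2$ over the interval between $\zeta$ and $\ln X$. The bound $\mathcal D(t)\ge\kappa\varphi(d)$ follows from $|Xe^{-z}-1|\ge1-e^{-|z-\ln X|}$. Markov's inequality then gives \eqref{eq:close}.
\end{proof}

\section{Proof of Proposition~\ref{prop:quant}}\label{app:B}

\begin{proof}
\textbf{Two estimates.} The pair $(\zeta,\alpha)$ is strong Markov. The drift of $\zeta$ is bounded, and its volatility lies between positive constants. Hence, from any state at time $t$,
\begin{equation}\label{eq:gausstail}
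\PP\Big(\sup_{t\le t'\le t+h}|\zeta(t')-\zeta(t)|\ge y\Big)\le2e^{-cy^2/h}\qquad\text{for }y\ge Ch .
\end{equation}
Moreover, for $\eta,\delta>0$ there is $C_0=C_0(\eta,\delta)$ with the following property. From any state $(z',j)$ at time $t$, and for all $z\in\R$ and $t'\in[t+\delta,T]$,
\begin{equation}\label{eq:reach}
\PP\big(\alpha(t')=i,\ |\zeta(t')-z|\le\eta\big)\ge e^{-C_0(1+|z-z'|^2)} .
\end{equation}
To prove this, let $\phi$ be the linear path from $(t,z')$ to $(t',z)$. By a Girsanov transformation of $W$, change the drift of $\zeta$ to $\dot\phi-A(\zeta-\phi)$, where $A\ge1$. Novikov's condition holds on short intervals by \eqref{eq:gausstail}, and the law of $\alpha$ is unchanged. Under the new measure $\tilde\PP$ we have $\tilde\E|\zeta-\phi|^2\le C/A$. For large $A=A(\eta,\delta)$, the event $E$ in \eqref{eq:reach} thus has $\tilde\PP(E)\ge c\delta$. The relative entropy $\mathcal H$ of $\tilde\PP$ with respect to $\PP$ is at most $C(A+|z-z'|^2/\delta)$. Now \eqref{eq:reach} follows from the inequality $\tilde\PP(E)\ln(1/\PP(E))\le\mathcal H+\ln2$.

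\textbf{Early arrival at a distant level is negligible.} The following argument is a probabilistic form of the uniqueness argument for nonnegative solutions of the heat equation \cite{widder}. Let $H(t,z)=\PP(\max_{[0,t]}\zeta\ge z)$, with $H=0$ for $t<0$. Fix $\eta,\delta>0$, take $t'\in[t+\delta,T]$, and put $\Psi=\PP(\alpha(t')=i,\ |\zeta(t')-z|\le\eta)$. We claim that, for each fixed $y\ge0$,
\begin{equation}\label{eq:early}
H(t,z-y)=o(\Psi)\quad\text{as }z\to\infty,\text{ uniformly in }t,t'.
\end{equation}
Applying \eqref{eq:reach} at the hitting time of $z-y>\zeta(0)$ gives $H(t,z-y)\le e^{C_0(1+y^2)}\Psi$. A path that reaches $z-y$ by time $t''\le t$ either reaches $z-2y$ by time $t''-h$, or covers the remaining distance in time at most $h$. Choose $h$ so small that \eqref{eq:gausstail} applies for $y\ge1$, with $c/h\ge4C_0+1$. Then, for $y\ge1$ and $z-2y>\zeta(0)$,
\[
H(t'',z-y)\le H(t''-h,z-2y)+2e^{-cy^2/h}H(t,z-2y)\le H(t''-h,z-2y)+2e^{C_0-y^2}\Psi .
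\]
Iterating $l=\lceil T/h\rceil$ times gives $H(t,z-y)\le2le^{C_0-y^2}\Psi$ whenever $z-2^ly>\zeta(0)$. The left side increases with $y$, and $y$ may be arbitrarily large. This proves \eqref{eq:early}.

\textbf{Distant cells.} Let $\mathfrak m$ be the expected occupation measure of $(t,\zeta(t))$ on $\{\alpha(t)=i\}$. For $t\in[0,T]$ and $0<\eta\le T$, put
\[
\mathcal C_\eta(t,z)=\big([t-\eta,t+\eta]\cap[0,T]\big)\times[z-\eta,z+\eta].
\]
We claim that
\begin{equation}\label{eq:cell}
\mathfrak m(\mathcal C_\eta(t,z))=o\big(\mathfrak m(\mathcal C_{3\eta}(t,z))\big)\quad\text{as }|z|\to\infty,\text{ uniformly in }t .
\end{equation}
By symmetry of the argument, let $z\to\infty$. Put $t_1=\min\{t+\eta,T\}$, let $\tau$ be the hitting time of $z-2\eta$, and fix a small $\delta\le\eta$. Paths with $\tau\ge t_1$ contribute nothing to $\mathfrak m(\mathcal C_\eta)$. Paths with $\tau\le t_1-\delta$ contribute at most $T\,H(t_1-\delta,z-2\eta)$. This is $o(\mathfrak m(\mathcal C_\eta))$, by \eqref{eq:early} integrated over $t'\in[t_1-\delta/2,t_1]$.

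On the remaining event, condition at $\tau$ and put $\delta'=t_1-\tau<\delta$. By \eqref{eq:gausstail}, the conditional contribution to $\mathfrak m(\mathcal C_\eta)$ is at most $2\delta'e^{-c\eta^2/\delta'}$. For small $\delta$, the conditional contribution to $\mathfrak m(\mathcal C_{3\eta})$ is at least
\[
\int_0^{\delta'}\big(ch-2e^{-c\eta^2/h}\big)\,dh\ge\frac c4\,\delta'^2,
\]
because the chain is in regime $i$ at time $\tau+h$ with probability at least $ch$. The ratio of these two bounds tends to zero with $\delta$. This proves \eqref{eq:cell}.

\textbf{Rapid variation.} Given $\eps>0$, choose $\eta$ so that $\ln\Lambda(t,e^z,i)$ oscillates by at most $\eps$ on every $\mathcal C_{3\eta}$. Consider the cells $\mathcal C_\eta$ with centers in $\eta\mathbb Z^2$ that meet $\{\Lambda\le\kappa\}$. They cover this set. Their enlargements $\mathcal C_{3\eta}$ lie in $\{\Lambda\le e^\eps\kappa\}$ and overlap at most $49$ times. By \eqref{eq:reach}, each such cell satisfies $F_i(e^\eps\kappa)\ge\mathfrak m(\mathcal C_\eta(t,z))\ge ce^{-Cz^2}$. So all these cells are distant when $F_i(e^\eps\kappa)$ is small. Summing \eqref{eq:cell} gives
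\begin{equation}\label{eq:rapid}
F_i(\kappa)\le\omega_\eps\big(F_i(e^\eps\kappa)\big)\,F_i(e^\eps\kappa),\qquad\omega_\eps(y)\to0\text{ as }y\downarrow0,
\end{equation}
with $\omega_\eps$ independent of $\kappa$ and of $\vt\in\Theta_K$.

\textbf{Parts (i) and (ii).} By Proposition~\ref{prop:reg}, $|\ln\Lambda|\le C(1+|\ln x|)$. Thus \eqref{eq:gausstail} and \eqref{eq:reach} give $c\le L_i\le C$, $F_i(C)\ge c$, and $F_i(\kappa)\le Ce^{-c\ln^2\kappa}$ for $\kappa\le1$. These imply (i). In particular $n\kappa_{i,n}\to\infty$. By definition of $\kappa_{i,n}$,
\[
F_i(e^{-\eps/2}\kappa_{i,n})\le e^{\eps/4}(n\kappa_{i,n})^{-1/2},\qquad F_i(e^{\eps/2}\kappa_{i,n})\ge e^{-\eps/4}(n\kappa_{i,n})^{-1/2}.
\]
The first inequality and \eqref{eq:rapid} give the first limit in (ii). Suppose that $F_i(e^\eps\kappa_{i,n})=O((n\kappa_{i,n})^{-1/2})$ along a sequence of pairs $(n,\vt)$ with $n\to\infty$. Then \eqref{eq:rapid} contradicts the second inequality. This gives the second limit.

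\textbf{Part (iii).} Let $\tilde X$ be the wealth of the plug-in strategy for $\vt'$, in a market with price of risk $\theta$ or $\theta'$, driven by the same $(W,\alpha)$ as $X^*$. Proposition~\ref{prop:reg} and the usual stability estimate for Lipschitz stochastic equations give
\begin{equation}\label{eq:stab}
\E\sup_{t\le T}|\ln\tilde X(t)-\zeta(t)|^q\le C_q|\vt'-\vt|^q,\qquad q\ge2 .
\end{equation}
Replacing $Q$ by $Q'$ changes the law of $\alpha$ by a density whose logarithm is at most $C|Q'-Q|(1+\mathsf N)$ in absolute value, where $\mathsf N$ is the number of jumps. The variable $\mathsf N$ has all exponential moments. These facts give $L_i(\vt')/L_i(\vt)\to1$. For $|\vt'-\vt|\le n^{-1/9}$ and large $n$, they also give
\[
F_i(\kappa;\vt')\le2F_i(e^\eps\kappa;\vt)+n^{-2}\qquad\text{for all }\kappa>0,
\]
and the same inequality with $\vt$ and $\vt'$ exchanged. By (ii), the quantity $bn\kappa F_i(\kappa;\vt')^2$ therefore tends to $0$ at $\kappa=e^{-2\eps}\kappa_{i,n}(\vt)$, and to $\infty$ at $\kappa=e^{2\eps}\kappa_{i,n}(\vt)$. Since $\eps$ is arbitrary, (iii) follows.
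\end{proof}

\section{Proof of Lemma~\ref{lem:steer}}\label{app:C}

\begin{proof}
Choose $\eta_0>0$ so that $\ln\Lambda(t,e^z,i)$ changes by at most $\eps$ when $t$ and $z$ each change by at most $\eta_0$. Let $d_t\in[0,\infty]$ be the distance from $\zeta(t)$ to the closed set $\{z:\Lambda(t,e^z,i)\le\kappa\}$. Put $E_t=\{\alpha(t)=i,\ \Lambda(t,X(t),i)\le\kappa\}$.

On $E_t$ we have $|\ln X(t)-\zeta(t)|\ge d_t$, and $\Lambda>\kappa$ at distance less than $d_t$ from $\zeta(t)$. Lemma~\ref{lem:gap}(ii) therefore gives, for every $M>0$,
\begin{equation}\label{eq:steer}
\PP(E_t)\le\frac{\Delta}{\kappa\varphi(M)}+\PP(\alpha(t)=i,\ d_t<M).
\end{equation}

Choose $\delta\in(0,\min\{\eta_0,T\}]$ with $\delta/\varphi(\eta_0)\le\eta/2$. For $t>T-\delta$, use \eqref{eq:steer} with $M=\eta_0$. Since $d_t<\eta_0$ implies $\Lambda(t,X^*(t),i)\le e^\eps\kappa$,
\[
\int_{T-\delta}^T\PP(E_t)\,dt\le\frac{\eta\Delta}{2\kappa}+F_i(e^\eps\kappa).
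\]

For $t\le T-\delta$, use \eqref{eq:steer} with $M$ so large that $T/\varphi(M)\le\eta/2$. On $\{d_t<M\}$, let $z$ be a point of the closed set nearest to $\zeta(t)$. Let $t'\in[t+\delta/2,t+\delta]$. By \eqref{eq:reach}, with conditional probability at least $c$ we have $\alpha(t')=i$ and $|\zeta(t')-z|\le\eta_0$. In that case $\Lambda(t',X^*(t'),i)\le e^\eps\kappa$. Integrating in $t'$ gives $\PP(d_t<M)\le CF_i(e^\eps\kappa)$. Integrating \eqref{eq:steer} over $[0,T-\delta]$ completes the proof.
\end{proof}

\section{Proof of the estimate \eqref{eq:gibbs}}\label{app:D}

\begin{proof}
Condition on the past episodes and on the choices in Definition~\ref{def:gibbs}. Put $\psi=\varpi/\hat\Lambda$. Conditions (ii) and (iii) of that definition give $|\ln\psi|\le C(1+|\ln x|)$. Let $d_i=\dist(\mu_i,\R\theta_i)$ and $d=\max_id_i$. The left side of \eqref{eq:gibbs} is bounded, so we may assume $\Delta\le\Delta_0$ for a small constant $\Delta_0$.

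\textbf{A lower bound for $\Delta$.} Choose a unit vector $e_i\perp\theta_i$ with $\mu_i^\top e_i=d_i$. For $t\ge T/2$, the event
\[
\{\alpha(t)=i,\ |Z(t)|\le2,\ Z(t)^\top e_i\ge1\}
\]
has probability at least a constant $c_0>0$. By \eqref{eq:close}, we can fix $M$ and then $\Delta_0$ so that $\PP(|\ln X(t)|>M)\le c_0/2$. On the displayed event, when $|\ln X(t)|\le M$, formula \eqref{eq:gauss} gives
\[
\dist(\theta_i,\R w)\ge s_i|w^\top e_i|\ge c\,\frac{d_i+\sqrt\lambda}{1+\sqrt\lambda}.
\]
Lemma~\ref{lem:gap}(i) yields
\begin{equation}\label{eq:gl}
\Delta\ge c\,(d^2+\min\{\lambda,1\}).
\end{equation}
After decreasing $\Delta_0$, we may assume that $\lambda$ is small.

\textbf{Consumption.} By (U1), (U2) and $\hat v_x\ge U_2'/K_0$, we have $e^{-\rho t}U_1'(y)\le\hat v_x/2$ for $y\ge Cx$. Beyond $Cx$, the Gibbs density thus decays exponentially at rate at least $\hat v_x/(2\lambda\varpi)$. Its $\mathsf U$-quantile is at most $Cx+2\lambda\varpi\,\mathsf E/\hat v_x$, where $\mathsf E=-\ln(1-\mathsf U)$ is standard exponential. Together with \eqref{eq:gauss}, this gives
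\begin{equation}\label{eq:coef}
a^2+\nu\le C\big(1+\lambda\psi\,(|Z|^2+\mathsf E)\big).
\end{equation}

\textbf{An upper bound for the left side.} Since $|\mu_i|\ge K_0^{-1}$, as long as $X>0$ we have
\[
\dist^2(\theta_\alpha,\R w)\le C(d^2+\lambda\psi|Z|^2).
\]
If $\lambda=0$, there is no ruin, and \eqref{eq:gibbs} follows from \eqref{eq:gl}.

Let $\lambda>0$. Choose $c_1>0$ so that $|\ln x|\le c_1\ln(1/\lambda)$ implies $\psi\le\lambda^{-1/2}$ for small $\lambda$. Let $\tau$ be the first time at which
\[
|\ln X(t)|\ge c_1\ln(1/\lambda)\qquad\text{or}\qquad\int_0^t(|Z|^2+\mathsf E)\,dt'\ge\lambda^{-1/2},
\]
with $\tau=T$ if there is no such time. By \eqref{eq:coef}, $\int_0^\tau(a^2+\nu)\,dt\le C$. Hence $\sup_{t\le\tau}|\ln X(t)|$ has Gaussian tails, uniformly in $\lambda$. The first condition therefore holds at $\tau$ with probability at most $C\lambda$. So does the second, by Markov's inequality for the square of the integral. The Cauchy--Schwarz inequality also gives $\E\int_0^\tau\psi|Z|^2dt\le C$. Therefore
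\[
\E\int_0^T\dist^2(\theta_\alpha,\R w)\,dt\le Cd^2+C\lambda+C\,\PP(\tau<T)\le C(d^2+\lambda).
\]
With \eqref{eq:gl}, this proves \eqref{eq:gibbs}.
\end{proof}

\end{document}
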